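# Convergence of inner approximations of the maximal positively invariant set: a short proof by time change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oustry, Tacchi and Henrion introduced a sum-of-squares hierarchy for approximating the maximal positively invariant set of a polynomial system from inside, and proved its convergence when the average exit time is finite. We give a short proof that uses neither occupation measures nor duality. Slowing the vector field down at the boundary of the constraint set produces explicit $C^1$ functions that increase to the exit time. After scaling, these functions give nearly optimal certificates. The boundary transversality and stable equilibrium assumptions of the original theorem are not needed.

## 1 Introduction

This note belongs to the line of work, started in [2], that approximates sets attached to polynomial dynamics by hierarchies of sum-of-squares (SOS) programs. Inner approximations of finite-time regions of attraction were obtained in [3], and outer approximations of maximal invariant sets in [4]. Oustry, Tacchi and Henrion [1] treated inner approximations of the maximal positively invariant (MPI) set. Their main result is the convergence theorem [1, Theorem 8].

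The difficulty in that theorem is to identify the limit of the hierarchy. In [1] this is done through a linear program (LP) on measures. Its value is found by mollifying Liouville's equation and applying Stokes' theorem to a truncation of the MPI set, under a transversality assumption. A zero duality gap theorem, proved by weak-* compactness, then transfers the value to an LP on functions. The general theorem of Tacchi [5] can replace the duality and approximation steps, but it does not compute the value of the LP. In related problems such values are computed by superposition principles for Liouville's equation [2, 6]. We know of no earlier proof of the theorem of [1] that avoids the LP on measures.

For uniformly elliptic diffusions, certificates can be built directly from the smooth solution of a boundary value problem [7, 8]. The natural candidate in our setting is the exit time, which may be discontinuous and is infinite on the MPI set. We regularize it with two classical devices. The first is to multiply the vector field by a function vanishing on the boundary, an idea that goes back to Vinograd (see [9]). A similar time change appears in the converse theorem for barrier functions of Maghenem and Sanfelice [10, Section 4.3]. The second is to integrate along trajectories, as in converse Lyapunov theory [11].

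The contributions of this note are:

1. an explicit $C^1$ regularization of the exit time (Lemma 1), which replaces the analysis of the LP on measures and the duality theorem;
2. a complete proof of the convergence theorem (Theorem 4), without Assumptions 1 and 3 of [1] (stable equilibrium and transversality).

The other two lemmas are elementary. They adapt steps of [1] and are proved in full.

Section 2 fixes the setting. Section 3 contains the proof, Section 4 gives two examples, and Section 5 concludes.

## 2 Problem statement

Let $f$ be a polynomial vector field on $\mathbb R^n$, and denote by $x(t|x_0)$ the solution of

$$\dot x=f(x),\qquad x(0)=x_0. \tag{1}$$

Given nonzero polynomials $g_1,\dots,g_m$ with product $g$, put

$$X:=\{x: g_i(x)\ge 0\ \ \forall i\},\qquad \Omega:=\{x: g_i(x)>0\ \ \forall i\},\qquad \Gamma:=X\setminus\Omega=\{x\in X: g(x)=0\}.$$

Let $\lambda$ be the Lebesgue measure. We suppose that $\lambda(X)>0$, and note that $\lambda(\Gamma)=0$. We keep the ball constraint of [1], which makes $X$ compact.

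**Assumption 1.** For some $i$ and some $R>0$, $g_i(x)=R^2-|x|^2$.

The exit time of $x_0\in X$ is

$$\tau(x_0):=\inf\{t\ge0: x(t|x_0)\notin\Omega\}\in[0,+\infty].$$

Since $X$ is compact, a solution cannot blow up before leaving $\Omega$. The MPI set and its complement are

$$X_\infty:=\{x\in X:\tau(x)=+\infty\},\qquad X_\infty^c:=X\setminus X_\infty .$$

The only hypothesis on the dynamics is the finite average exit time of [1].

**Assumption 2.** $\displaystyle\bar\tau:=\frac1{\lambda(X)}\int_{X_\infty^c}\tau\,d\lambda<+\infty$.

**Remark 1.** In [1], $\Omega$ and $\Gamma$ are tacitly identified with $\operatorname{int}(X)$ and $\partial X$ when Putinar's theorem is applied to the boundary constraint. The identification is correct for the usual descriptions of $X$, for instance when $\nabla g_i\ne0$ at each zero of $g_i$ in $X$. For the remaining descriptions, Remark 2 shows that our theorem implies the literal statement of [1] whenever that statement is true.

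We use three standard results.

- **Flows** [12, Chapter V]. A compactly supported $C^1$ vector field on $\mathbb R^n$ has a unique flow, which is defined and $C^1$ on $\mathbb R\times\mathbb R^n$.
- **Weierstrass' theorem** [13, Section 1.6]. On a compact subset of $\mathbb R^n$, a continuous function is a uniform limit of polynomials. For a function in $\mathcal C^1(\mathbb R^n)$, the gradients can be made to converge uniformly as well.
- **Putinar's theorem** [14]. Let $q_1,\dots,q_l$ be polynomials, one of which is $R^2-|x|^2$. Every polynomial that is strictly positive on $\{x:q_j(x)\ge0\ \forall j\}$ equals $\sigma_0+\sum_j\sigma_jq_j$ for some SOS polynomials $\sigma_j$.

## 3 Inner approximations of the MPI set

### 3.1 Regularized exit time

**Lemma 1.** *There are functions $\tau_r\in\mathcal C^1(\mathbb R^n)$, $r\ge0$, such that*

- *(a) $\tau_r\ge0$ on $\mathbb R^n$, and $\tau_r=0$ outside $\Omega$;*
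- *(b) $\nabla\tau_r\cdot f\ge-1$ on $\mathbb R^n$;*
- *(c) $\tau_r$ increases pointwise to $\tau$ on $X$ as $r\to\infty$.*

*Proof.* The function $h:=\prod_i\max(g_i,0)^2$ is $C^1$, positive on $\Omega$ and zero elsewhere. Hence $hf$ is a compactly supported $C^1$ vector field. Let $y(s|x_0)$ be its flow. Points outside $\Omega$ are equilibria of this flow, so by uniqueness a trajectory starting in $\Omega$ stays in $\Omega$. Define

$$\tau_r(x_0):=\int_0^r h\big(y(s|x_0)\big)\,ds .$$

This function is $C^1$ and satisfies (a).

For (b), differentiate the identity $\tau_r(y(\sigma|x_0))=\int_\sigma^{\sigma+r}h(y(s|x_0))\,ds$ at $\sigma=0$:

$$h(x_0)\,(\nabla\tau_r\cdot f)(x_0)=h\big(y(r|x_0)\big)-h(x_0)\ge-h(x_0).$$

If $x_0\in\Omega$, divide by $h(x_0)$. Otherwise $x_0$ minimizes $\tau_r$ by (a), so $\nabla\tau_r(x_0)=0$.

For (c), both $\tau_r$ and $\tau$ vanish on $\Gamma$, so let $x_0\in\Omega$ and $\theta(r):=\tau_r(x_0)$. Since $\theta'(r)=h(y(r|x_0))>0$, the function $\theta$ increases to a limit $\theta_\infty\le+\infty$. By the chain rule, $t\mapsto y(\theta^{-1}(t)|x_0)$ solves (1) on $[0,\theta_\infty)$, and it stays in $\Omega$. Therefore

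$$\theta_\infty\le\tau(x_0)\qquad\text{and}\qquad y(r|x_0)=x(\theta(r)|x_0).$$

If $\theta_\infty<\tau(x_0)$, then $\theta$ is bounded while $\theta'(r)\to h(x(\theta_\infty|x_0))>0$, which is impossible. ∎

In words, $\tau_r$ is the time that the original system needs to cover the path travelled by the slowed system in time $r$. By (c), $\tau$ is measurable.

### 3.2 LP on functions

Fix $T>0$. Call $(u,v,w)\in\mathbb R_+\times\mathcal C^1(\mathbb R^n)\times\mathcal C^0(X)$ a *certificate* if

$$\nabla v\cdot f\le u,\quad w\ge v+1,\quad w\ge0\quad\text{on }X,\qquad\qquad v\ge0\quad\text{on }\Gamma. \tag{2}$$

Its cost is

$$J(u,v,w):=\int_X w\,d\lambda+uT\lambda(X).$$

These are the constraints and the objective of the dual LP of [1]. The first claim of the next lemma is the argument of [1, Lemma 5].

**Lemma 2.** *Every certificate satisfies $w\ge1+v\ge1-u\tau$ on $X_\infty^c$. Under Assumption 2, it also satisfies*

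$$J(u,v,w)-\lambda(X_\infty^c)=\big\|w-(1-u\tau)\mathbb 1_{X_\infty^c}\big\|_{L^1(X)}+u\,(T-\bar\tau)\,\lambda(X). \tag{3}$$

*Proof.* The trajectory from $x_0\in X_\infty^c$ lies in $X$ on $[0,\tau(x_0)]$ and ends on $\Gamma$. So (2) gives

$$0\le v\big(x(\tau(x_0)|x_0)\big)\le v(x_0)+u\tau(x_0),$$

which proves the first claim. Together with $w\ge0$, it shows that the function inside the norm in (3) is non-negative. The norm is therefore $\int_Xw\,d\lambda-\lambda(X_\infty^c)+u\bar\tau\lambda(X)$, and (3) follows. ∎

### 3.3 LMI approximations

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$. Let $Q_k$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$ in which the $\sigma_i$ are SOS and every summand has degree at most $2k$. Put $\kappa:=\lceil\deg g/2\rceil$ and $k_{\min}:=\max(\lceil\deg f/2\rceil,\kappa)$. For $k\ge k_{\min}$, the linear matrix inequality (LMI) problem of order $k$ in [1] is

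$$\begin{aligned}
d_k^T:=\inf\ \ & J(u,v,w)\qquad\text{over }u\ge0,\ \ v,w\in\mathbb R_{2k}[x]\\
\text{s.t.}\ \ & u-\nabla v\cdot f\in Q_{k'},\\
& w-v-1\in Q_k,\qquad w\in Q_k,\\
& v\in Q_k+g\,\mathbb R_{2(k-\kappa)}[x].
\end{aligned}\tag{4}$$

The degree bound $k'$ is left unspecified in [1]. Any choice $k'\ge k$ that is non-decreasing in $k$ will do.

The feasible sets of (4) contain $(0,0,1)$, grow with $k$, and consist of certificates. The next lemma is the usual approximation step, as in [1, 2].

**Lemma 3.** *The sequence $(d_k^T)$ is non-increasing, and $\lim_k d_k^T\le J(u,v,w)$ for every certificate $(u,v,w)$.*

*Proof.* Monotonicity holds because the feasible sets grow. For $\delta>0$, the triplet $(u+\delta,\,v+\delta,\,w+2\delta)$ satisfies the four inequalities (2) with slack at least $\delta$. By Weierstrass' theorem, we can replace its last two entries by polynomials $\hat v,\hat w$ so that the four inequalities remain strict and $\hat w\le w+3\delta$ on $X$.

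Apply Putinar's theorem to the first three inequalities with the polynomials $g_1,\dots,g_m$. Apply it to the fourth with $g_1,\dots,g_m,g,-g$, which describe $\Gamma$. This shows that $(u+\delta,\hat v,\hat w)$ is feasible in (4) for all large $k$. Its cost is at most $J(u,v,w)+(3+T)\delta\lambda(X)$, and $\delta$ is arbitrary. ∎

### 3.4 Convergence of the approximations

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $T>\bar\tau$. For each $k\ge k_{\min}$, let $(u_k,v_k,w_k)$ be feasible in (4) with cost at most $d_k^T+1/k$. Then, as $k\to\infty$:*

1. *$d_k^T$ decreases monotonically to $\lambda(X_\infty^c)$;*
2. *$u_k\to0$;*
3. *$w_k\to\mathbb 1_{X_\infty^c}$ in $L^1(X)$.*

*Proof.* 1. Both terms on the right of (3) are non-negative, so $d_k^T\ge\lambda(X_\infty^c)$. For the reverse bound, fix $u>0$. By Lemma 1(a) and (b),

$$\big(u,\ -u\tau_r,\ \max(1-u\tau_r,0)\big)$$

is a certificate for every $r$. Apply Lemma 3 and let $r\to\infty$. By Lemma 1(c) and dominated convergence,

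$$\lim_k d_k^T\ \le\ \int_{X_\infty^c}\max(1-u\tau,0)\,d\lambda+uT\lambda(X)\ \le\ \lambda(X_\infty^c)+uT\lambda(X). \tag{5}$$

Letting $u\to0$ proves point 1.

2. By point 1, the left side of (3), evaluated at $(u_k,v_k,w_k)$, tends to zero. Hence both terms on the right tend to zero. Since $T>\bar\tau$, the second one gives $u_k\to0$.

3. By the triangle inequality and the same two limits,

$$\|w_k-\mathbb 1_{X_\infty^c}\|_{L^1(X)}\le\big\|w_k-(1-u_k\tau)\mathbb 1_{X_\infty^c}\big\|_{L^1(X)}+u_k\bar\tau\lambda(X)\longrightarrow0.\qquad∎$$

The remarks below relate the theorem to [1]. The proof above does not depend on them.

**Remark 2 (degenerate descriptions).** If $\Omega=\operatorname{int}(X)$, Theorem 4 is [1, Theorem 8] with two assumptions removed. In general, let $\tilde X_\infty\supset X_\infty$ and $\tilde\tau\ge\tau$ be the MPI set and the exit time relative to $\operatorname{int}(X)$, as defined in [1]. Put $D:=\tilde X_\infty\setminus X_\infty$.

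- If $\lambda(D)=0$, then $\bar\tau$ is at most the average exit time of [1], and the two complements agree up to a null set. So Theorem 4 gives the statement of [1] as written.
- If $\lambda(D)>0$, that statement is false. Lemma 2 gives $w_k\ge1-u_k\tau$ on $D$. By Fatou's lemma, $u_k\to0$ then rules out $w_k\to0$ in $L^1(D)$. Section 4 gives an instance.

**Remark 3 (convergence in volume).** Let $\hat X^k:=\{x\in X:v_k(x)<-1/2\}$. By Lemma 2, $u_k\tau>1/2$ on $\hat X^k\setminus X_\infty$. So trajectories from $\hat X^k$ stay in $\Omega$ up to time $1/(2u_k)$, and forever if $u_k=0$. Moreover $w_k\ge1/2$ on $X_\infty\setminus\hat X^k$. Markov's inequality gives

$$\lambda(\hat X^k\,\triangle\,X_\infty)\le2u_k\bar\tau\lambda(X)+2\int_{X_\infty}w_k\,d\lambda\longrightarrow0 .$$

**Remark 4 (the LP on measures).** Transversality enters [1] through its Lemma 2, which also follows from our Lemma 1. Let $\mu_0,\mu$ be finite non-negative measures on $X$, and $\mu_\partial$ one on $\Gamma$, with $\operatorname{div}(f\mu)+\mu_\partial=\mu_0$. Testing this equation against $\tau_r$ gives

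$$\int\tau_r\,d\mu_0=-\int\nabla\tau_r\cdot f\,d\mu\le\mu(X).$$

By monotone convergence $\int\tau\,d\mu_0<\infty$, and so $\mu_0(X_\infty)=0$.

**Remark 5 (Assumption 2 is necessary).** The bound (5) does not use Assumption 2, and its middle term equals

$$\lambda(X_\infty^c)+u\Big(T\lambda(X)-\int_{X_\infty^c}\min(\tau,1/u)\,d\lambda\Big).$$

If $T<\bar\tau\le+\infty$, this is less than $\lambda(X_\infty^c)$ for small $u>0$, so point 1 fails.

## 4 Examples

*A case not covered by [1].* Take the harmonic oscillator $f(x)=(-x_2,x_1)$ on the square described by $1-x_1^2$, $1-x_2^2$ and $3-|x|^2$. The MPI set is the open unit disk. Its closure meets $\partial X$ at four points where $f$ is tangent to $\partial X$, so the transversality assumption of [1] fails. Every point outside the disk exits within a quarter turn, hence $\bar\tau\le\frac\pi2\cdot\frac{4-\pi}4<1$. Theorem 4 gives $d_k^T\to4-\pi$ for all $T\ge1$.

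*A degenerate description.* Take $f(x)=-x$ on $X=[-1,1]$, described by $1-x^2$ and $(x-\frac12)^2$. All the assumptions of [1] hold and $\operatorname{int}(X)$ is positively invariant, so a literal reading of [1] predicts $d_k^T\to0$. However, (4) forces $v(\frac12)\ge0$. In our notation $X_\infty=(-1,\frac12)$ and $\tau\le\ln2$ on $X_\infty^c$. Theorem 4 gives $d_k^T\to\frac12$ for all $T\ge1$.

## 5 Conclusions

The convergence theorem of [1] follows from one explicit family of certificates, built from the regularized exit times $\tau_r$, and from the identity (3). The argument needs no regularity of the MPI set or of the boundary of $X$. Two questions are left aside, as they are in [1]: the rate of convergence in $k$, and the convergence of the hierarchy when $u=0$ is imposed.
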